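# THE FREQUENCIES OF PICARD ITERATES OF NONEXPANSIVE MAPPINGS IN UNIFORMLY CONVEX SPACES

Claude

*Autonomous unpublished manuscript*

**Introduction.** Let $X$ be a real uniformly convex Banach space and $T:X\to X$ a nonexpansive mapping. These assumptions hold throughout. To each $f$ in $X$ there correspond the equation

$$u-Tu=f \tag{1}$$

and its Picard iterates

$$x_{n+1}=Tx_n+f,\qquad x_0\in X. \tag{2}$$

The following facts are known.

(a) Equation (1) is solvable exactly when the iterates are bounded (Browder and Petryshyn [4]). To make the iterates converge, that paper assumes that $T+f$ is weakly or strongly asymptotically regular, which excludes persistent oscillation.

(b) If $\dim X<\infty$ and the iterates are bounded, then $T+f$ is an affine isometry on the convex hull of their limit set (Edelstein [9]; see also [7], [12]). Consequently

$$x_n=u+(-1)^nb+\sum_l\,(a_l\cos n\theta_l+b_l\sin n\theta_l)+o(1), \tag{3}$$

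where $u$ solves (1), the sum is finite, and $0<\theta_l<\pi$.

(c) If $T$ is linear and $u$ solves (1), then $x_n-u=T^n(x_0-u)$. The possible frequencies $\theta_l$ are therefore the same for every solvable $f$.

We ask what remains of (c) when $T$ is nonlinear. *If $T$ is fixed and only $f$ is varied, which sets of frequencies can the iterates produce?* The work cited in (b) treats one mapping at a time. The studies of the family $T+f$ known to us, such as [11] and [13], concern existence and uniqueness of solutions. We have not found the present question in the literature.

The answer is governed by Sard's theorem. In Euclidean space of dimension $d\ge3$, the possible sets are exactly the $\sigma$-compact subsets of $(0,\pi)$ consisting of critical values of a $C^{1,1}$ function of $d-2$ variables (Theorems 4 and 7). The set of frequencies is countable for $d=2$, has Hausdorff dimension at most $1/2$ for $d=3$, and has measure zero for $d=4$. For $d=5$, a single mapping can produce every frequency.

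We obtain the corresponding description when $f$ ranges over a finite-dimensional affine subspace of a separable Hilbert space, and for several simultaneous frequencies. For other uniformly convex norms the critical dimension can fall from five to four, and it can fall to three only if the norm is not smooth (Theorem 8). If $X$ is separable and uniformly smooth, a local form of (c) survives: for $f$ outside a set of first category, each frequency persists unchanged under small changes of $f$ (Theorem 3).

**DEFINITION 1.** A number $\theta\in(0,\pi)$ is a *frequency at $f$* if, for some bounded sequence (2) and some $\varphi\in X^*$,

$$\limsup_{N\to\infty}\Big|\frac1N\sum_{n<N}e^{-in\theta}\varphi(x_n)\Big|>0. \tag{4}$$

The set of these numbers is $\Sigma(f)$. Let $\Delta_j=\{\theta\in\mathbb R^j:0<\theta_1<\dots<\theta_j<\pi\}$. For $E\subset X$, let $\Sigma_j(E)$ be the set of $\theta\in\Delta_j$ whose coordinates are all frequencies at one and the same $f\in E$. We write $\Sigma(E)$ for $\Sigma_1(E)$.

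We regard $\mathbb C^j$ as a real Euclidean space with closed unit ball $D$, and put $R_\theta z=(e^{i\theta_1}z_1,\dots,e^{i\theta_j}z_j)$.

**DEFINITION 2.** A *cell for $f$*, with center $u\in X$ and angle $\theta\in\Delta_j$, is a triple $(u,L,\theta)$ in which $L:\mathbb C^j\to X$ is injective and real-linear, and

$$T(u+Lz)+f=u+LR_\theta z\qquad(z\in D). \tag{5}$$

Taking $z=0$ shows that $u$ solves (1). Nonexpansiveness gives $\|LR_\theta z\|\le\|Lz\|$. The two sides have the same integral over $D$, so

$$\|LR_\theta z\|=\|Lz\|. \tag{6}$$

**THEOREM 1.** *The coordinates of $\theta\in\Delta_j$ are all frequencies at $f$ if and only if there is a cell for $f$ with angle $\theta$.*

**PROOF OF THEOREM 1.** Given a cell and a coordinate vector $e_l$, the sequence $u+LR_\theta^ne_l$ satisfies (2). It satisfies (4) at $\theta_l$ whenever $\varphi(Le_l)\ne0$.

For the converse, we first establish a limit principle.

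(L) *Suppose that $u_N\to u$ and $L_Nz\to Lz$ weakly for each $z$, where the $L_N$ are real-linear, that $\theta_N\to\theta$, and that $f_N\to f$ strongly. If $u_N,L_N,\theta_N,f_N$ satisfy (5) with an error tending uniformly to zero, then $u,L,\theta,f$ satisfy (5).*

The space $Y=L^2(D;X)$ is uniformly convex [8], and

$$(U\xi)(z)=T\big(\xi(R_\theta^{-1}z)\big)+f$$

defines a nonexpansive mapping of $Y$. The functions $\xi_N(z)=u_N+L_Nz$ converge weakly in $Y$ to $\xi(z)=u+Lz$, and $\xi_N-U\xi_N\to0$ strongly. By Browder's theorem [3], $I-U$ is demiclosed for every nonexpansive mapping $U$ of a uniformly convex space. Hence $U\xi=\xi$, and (L) follows by continuity.

Now let $j=1$, put $S=T+f$, and suppose that the upper limit in (4) exceeds $\eta>0$. Bruck [5] proved that, on a given bounded closed convex subset of $X$, every finite convex combination satisfies

$$\gamma\Big(\Big\|S\sum a_ny_n-\sum a_nSy_n\Big\|\Big)\le\max_{n,n'}\big(\|y_n-y_{n'}\|-\|Sy_n-Sy_{n'}\|\big),$$

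where $\gamma$ is a fixed continuous strictly increasing function with $\gamma(0)=0$.

For each $N$ there are arbitrarily late blocks $B$ of $N$ consecutive integers on which the mean of $e^{-in\theta}\varphi(x_n)$ has modulus at least $\eta$. Otherwise the upper limit in (4) would be at most $\eta$. For each $l$, the sequence $\|x_{n+l}-x_n\|$ is nonincreasing and so converges. We may therefore choose such a block $B=B_N$ so late that

$$\Big\|S\sum_{n\in B}a_nx_n-\sum_{n\in B}a_nx_{n+1}\Big\|\le\frac1N$$

for all convex combinations. Put

$$u_N+L_Nz=\frac1N\sum_{n\in B_N}\big(1+\operatorname{Re}(ze^{-in\theta})\big)x_n .$$

For $|z|\le1$ the weights are nonnegative, and their sum is $1+O(1/N)$. Shifting the index by one gives, uniformly on $D$,

$$S(u_N+L_Nz)=u_N+L_N(e^{i\theta}z)+O(1/N).$$

Pass to weakly convergent subsequences and apply (L). We obtain (5), and $L\ne0$ because $\|\varphi\circ L_N\|\ge\eta$. By (5) the kernel of $L$ is invariant under $R_\theta$, so it is zero.

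For general $j$, choose a cell $(u_l,L_l,\theta_l)$ for each coordinate of $\theta$. The $j$ functions $z\mapsto u_l+L_lz_l$ are fixed points of $U$. Since $Y$ is strictly convex, their average $u+Lz$ is also fixed, which gives (5). The kernel of $L$ is invariant under $R_\theta$. As the $\theta_l$ are distinct and lie in $(0,\pi)$, this kernel is a sum of coordinate planes. It contains no such plane, so it is zero. q.e.d.

We next compare cells for different right-hand sides. The modulus of smoothness of $X$ is

$$\rho(t)=\sup\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|=1,\ \|y\|\le t\}.$$

The quotient $\rho(t)/t$ is nondecreasing, and $X$ is uniformly smooth when this quotient tends to zero with $t$.

**THEOREM 2.** *Let $(u,L,\theta)$ and $(u',L',\theta')$ be cells for $f$ and $f'$, with angles in $\Delta_j$. Suppose that $0<\delta\le a$ and*

$$\|Lz\|\ge4a|z|\ \text{ for all }z,\qquad\|L-L'\|\le a,\qquad\|u-u'\|\le\delta .$$

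*Then, for each $l$,*

$$|\theta_l-\theta_l'|\le3\,\frac{\rho(2\delta/a)}{\delta}\,\|f-f'\|, \tag{7}$$

$$|\theta_l-\theta_l'|\le6\,\rho\big(2\|u-u'\|/a\big). \tag{8}$$

*If $X$ is a Hilbert space, then also*

$$|\theta_l-\theta_l'|\le a^{-2}\langle f-f',u-u'\rangle. \tag{9}$$

**PROOF OF THEOREM 2.** Put $c=u-u'$, $h=f-f'$ and $c'=Tu-Tu'=c-h$. Then $\|c'\|\le\|c\|$. Hence $\|h\|\le2\|c\|$, and in Hilbert space $\langle h,c\rangle\ge0$. We may thus assume that $\tau=|\theta_l-\theta'_l|>0$.

Let $w_n=LR_\theta^ne_l-L'R_{\theta'}^ne_l$. Apply $T$ to the points $u\pm LR_\theta^ne_l$ and $u'\pm L'R_{\theta'}^ne_l$. For both signs we get

$$\|c'\pm w_{n+1}\|\le\|c\pm w_n\|. \tag{10}$$

Let $N$ be the least integer with $N\tau\ge\pi/2$. Then $N\tau<3\pi/2<5$ and $|e^{iN\tau}-1|\ge\sqrt2$. Therefore

$$\|w_0\|\le a,\qquad\|w_N\|\ge(4\sqrt2-1)a>4a.$$

Put $G(b,w)=\frac12(\|w+b\|+\|w-b\|)$, so that $\|w\|\le G(b,w)\le\|w\|+\|b\|$. If $\|w\|\ge a$ and $\|b\|\le2\delta$, then

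$$0\le G(b,w)-\|w\|\le\|w\|\,\rho(2\delta/\|w\|)\le a\rho(2\delta/a).$$

For such $w$, the convex function $G(\cdot,w)$ thus has Lipschitz constant at most $\kappa=a\rho(2\delta/a)/\delta$ on the ball $\|b\|\le\delta$. Whenever $\|w_{n+1}\|\ge a$, it follows from (10) that

$$G(c,w_{n+1})\le G(c',w_{n+1})+\kappa\|h\|\le G(c,w_n)+\kappa\|h\|.$$

Let $p<N$ be the last index with $\|w_p\|\le a$. Then

$$2a\le G(c,w_N)-G(c,w_p)\le N\kappa\|h\|\le5\kappa\|h\|/\tau,$$

which proves (7). If $c\ne0$, we obtain (8) by taking $\delta=\|c\|$. If $c=0$, then $h=0$, and (8) again follows from (7).

In Hilbert space, square the two inequalities (10) and add them:

$$\|w_{n+1}\|^2-\|w_n\|^2\le\|c\|^2-\|c'\|^2\le2\langle h,c\rangle .$$

Hence $15a^2\le2N\langle h,c\rangle\le10\langle h,c\rangle/\tau$, which proves (9). q.e.d.

**REMARK.** The averaging in Theorem 1 adapts Bruck's method for the nonlinear ergodic theorem. Inequality (9) is akin to the quadratic estimates by which Ciosmak [6] compares two sets on which a nonexpansive map of Euclidean spaces is isometric.

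Below, $\mathcal H^\alpha$ denotes Hausdorff measure without a normalizing constant.

**THEOREM 3.** *Let $X$ be separable.*

(a) *Each $\Sigma(f)$ is countable, and $\Sigma_j(E)$ is $\sigma$-compact whenever $E$ is.*

*Suppose in addition that $X$ is uniformly smooth.*

(b) *If $\mathcal H^1(E)<\infty$, in particular if $E$ is a rectifiable curve, then $\Sigma(E)$ has Lebesgue measure zero.*

(c) *There is a set $M$ of first category such that $\Sigma(X\setminus M)$ is countable, and each frequency at a point $f\notin M$ is a frequency at all points of some neighborhood of $f$.*

**PROOF OF THEOREM 3.** Given $u_0$ and an injective $L_0$, choose $a>0$ with $\|L_0z\|\ge5a|z|$ for all $z$. Consider the box

$$\|u-u_0\|\le a/2,\qquad\|L-L_0\|\le a/2 .$$

By separability, countably many such boxes cover all pairs $(u,L)$ with $L$ injective. Also cover $\Delta_j$ by countably many compact subsets. By a *class* we mean the set of all cells with $(u,L)$ in one chosen box and $\theta$ in one chosen compact set. There are countably many classes, and Theorem 2 applies to any two cells in a class.

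Fix a class, and let $F$ be the set of right-hand sides of its cells. The box is weakly compact, so $F$ is closed by (L). By (7) with $\delta=a$, the angle is a single-valued Lipschitz function $\theta(f)$ on $F$. By Theorem 1, $\Sigma_j(E)$ is the union of the sets $\theta(E\cap F)$ over all classes. This proves (a).

Now let $j=1$ and let $X$ be uniformly smooth. Given $\varepsilon>0$, choose $\delta\le a$ with $3\rho(2\delta/a)/\delta\le\varepsilon$, and cover $X$ by countably many closed balls of diameter $\delta$. Let $F_p$ consist of the right-hand sides of those cells of the class whose centers lie in the $p$th ball. As before, $F_p$ is closed. By (7), $\theta$ is $\varepsilon$-Lipschitz on $F_p$. Replacing the $F_p$ by disjoint Borel subsets with the same union, we obtain

$$\mathcal H^1\big(\theta(E\cap F)\big)\le\varepsilon\,\mathcal H^1(E).$$

This proves (b).

Finally, let $M$ be the union of the boundaries of the sets $F$. The image under $\theta$ of a segment in $F$ is connected and has measure zero, so it is a point. Thus $\theta$ is constant on each of the countably many components of the interior of $F$. This proves (c). q.e.d.

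**DEFINITION 3.** Let $m\ge1$ be an integer and $1\le s\le2$. A bounded subset of $\mathbb R^j$ is an *$(m,s)$-set* if it has the form $\vartheta(K)$, where $K\subset\mathbb R^m$ is closed and

$$|\vartheta(y)-\vartheta(y')|\le|y-y'|^s\qquad(y,y'\in K). \tag{11}$$

If $s>1$, Whitney's extension theorem [15, Chapter VI, §2] extends $\vartheta$ to a $C^1$ map $\Theta$ on $\mathbb R^m$ whose derivative is bounded, is Hölder continuous of order $s-1$, and vanishes on $K$. If $s=1$, we let $\Theta$ be a Lipschitz extension.

**THEOREM 4.** (a) *A bounded $\sigma$-compact set is an $(m,s)$-set if it is covered by countably many images of subsets of $\mathbb R^m$ under maps satisfying (11) up to constant factors.*

(b) *The $(m,2)$-sets are the bounded $\sigma$-compact subsets of the sets $g(\{Dg=0\})$, where $g:\mathbb R^m\to\mathbb R^j$ is $C^{1,1}$, that is, has a Lipschitz derivative.*

(c) *If $s>1$, every $(m,s)$-set has $\mathcal H^{m/s}$ measure zero.*

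(d) *If $m>sj$, then $\Delta_j$ is an $(m,s)$-set. Otherwise $\Delta_j$ contains an $(m,s)$-set of Hausdorff dimension $m/s$.*

**PROOF OF THEOREM 4.** (a) Call the set $A$. By subdividing the domains and extending the maps by continuity, we may assume that the domains are compact. Restrict the maps to the inverse images of countably many compact sets with union $A$. The images then have union exactly $A$. Dilate each domain to make its constant at most one, and translate the domains so that their mutual distances exceed $1+\operatorname{diam}A$. Their union is closed, and (11) holds on it.

(b) One direction follows from the extension $\Theta$, and the other from Taylor's formula and (a).

(c) We may assume that $K$ is bounded. Let $y$ be a Lebesgue density point of $K$, so that $\operatorname{dist}(x,K)=o(|x-y|)$ as $x\to y$. Fix $N$. For $y'\in K$ sufficiently near $y$, there is a chain in $K$ from $y$ to $y'$ with $N$ steps, each of length at most $2|y-y'|/N$. Thus

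$$|\vartheta(y)-\vartheta(y')|\le2^sN^{1-s}|y-y'|^s .$$

Given $\varepsilon>0$, let $K_p$ be the set of $y\in K$ such that $|\vartheta(y)-\vartheta(y')|\le\varepsilon|y-y'|^s$ whenever $y'\in K$ and $|y-y'|<1/p$. These compact sets increase, and their union contains almost all of $K$. Moreover,

$$\mathcal H^{m/s}(\vartheta(K_p))\le\varepsilon^{m/s}\mathcal H^m(K).$$

By (11), the remainder of $K$ has an image of $\mathcal H^{m/s}$ measure zero. Let $p\to\infty$ and then $\varepsilon\to0$.

(d) For a large integer $q$, put $t=q^{-1/s}$ and $N=\min(q^j,\lfloor1/(2t)\rfloor^m)$. In $[0,1]^m$ choose $N$ cubes of side $t$ at mutual distances at least $t$. In $[0,1]^j$ choose $N$ of the $q^j$ grid cubes of side $1/q$. Iterate both patterns, and map the first limit set onto the second by matching addresses.

Two points whose addresses first differ in place $p+1$ are at least $t^{p+1}$ apart, while their images are at most $\sqrt j\,t^{sp}$ apart. So (11) holds up to a constant factor. If $m>sj$, the image is the whole cube for large $q$. Otherwise its dimension $\log N/\log q$ tends to $m/s$. Both assertions follow by rescaling the images and applying (a). q.e.d.

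**REMARK.** Theorem 4 belongs to the classical theory of critical values; see Whitney [17], Bates [1], and Bates and Norton [2]. We include its proof for completeness.

**THEOREM 5.** *Let $Z$ be a Hilbert space containing $\mathbb R^m$. Let $X=\mathbb C^j\times Z$ carry an equivalent uniformly convex norm such that*

$$\|(p,0)\|=|p|,\qquad\|(p,y)\|^s\ge|p|^s+|y|^s .$$

*For every $(m,s)$-set $A\subset\Delta_j$ there is a nonexpansive $T:X\to X$ with bounded range such that*

$$\Sigma_j(X)=\Sigma_j(\{0\}\times\mathbb R^m)=A.$$

**PROOF OF THEOREM 5.** If $A$ is empty, take $T=0$. Otherwise let $K,\vartheta,\Theta$ be as above, and put

$$\sigma(y)=\min(1,\operatorname{dist}(y,K)),\qquad\Lambda(y)=(1-\sigma(y)^s)R_{\Theta(y)}\qquad(y\in\mathbb R^m).$$

Extend these functions to $Z$ by composing with the orthogonal projection onto $\mathbb R^m$. If $s>1$, then $|D\Theta|$ is at most a constant times $\sigma^{s-1}$. If $s=1$, then $\Theta$ is Lipschitz. In either case there is a constant $C$ such that

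$$\|\Lambda(y)-\Lambda(y')\|\le C\,t\max(\sigma,t)^{s-1},\qquad\text{where }t=|y-y'|,\ \sigma=\sigma(y).$$

Choose $r\in(0,\frac12]$ with $2Cr\le1$. Let $P$ be the nearest point projection of $\mathbb C^j$ onto $rD$, and define

$$T(p,y)=(\Lambda(y)Pp,\,0).$$

Put $b=\|T(p,y)-T(p',y')\|$ and $q=|p-p'|$. Then $b\le1$ and

$$b\le(1-\sigma^s)q+\tfrac12t\max(\sigma,t)^{s-1}.$$

If $t=0$, then $b\le q$. If $0<t\le\sigma$, then $b\le(1-\sigma^s)q+\sigma^s(t/\sigma)$, and convexity of the $s$th power gives $b^s\le q^s+t^s$. If $t>\sigma$ and $b>q$, then

$$b^s-q^s\le sb^{s-1}(b-q)\le t^s.$$

Thus $b^s\le q^s+t^s$ in every case, and $T$ is nonexpansive.

For $y\in K$, the center $(0,y)$ and the map $Lz=(rz,0)$ give a cell for $f=(0,y)$ with angle $\vartheta(y)$. Hence $A\subset\Sigma_j(\{0\}\times\mathbb R^m)$.

Conversely, let $\omega$ be a frequency at $f=(g,y)$, and let $(u,L,\omega)$ be a corresponding cell, with $L$ defined on $\mathbb C$. By (5), $u=(p,y)$ for some $p$, the range of $L$ lies in $\mathbb C^j$, and

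$$\Lambda(y)\big(P(p+Lz)-Pp\big)=LR_\omega z\qquad(|z|\le1).$$

It follows from (6) that $\sigma(y)=0$ and $|P(p+Lz)-Pp|=|Lz|$. The projection satisfies

$$|Pp'-Pp|^2+|(I-P)p'-(I-P)p|^2\le|p'-p|^2,$$

so $P(p+Lz)-Pp=Lz$. Therefore $R_{\Theta(y)}L=LR_\omega$, and $\omega$ is a coordinate of $\Theta(y)\in A$. The only possible increasing $j$-tuple of frequencies at $f$ is thus $\Theta(y)$. Hence $\Sigma_j(X)\subset A$. q.e.d.

**THEOREM 6.** *Let $\dim X=d<\infty$. If $d\le2j$, then $\Sigma_j(X)$ is countable. If $d>2j$ and $\rho(t)=O(t^s)$ as $t\to0$, where $1\le s\le2$, then $\Sigma_j(X)$ is a $(d-2j,s)$-set.*

*Conversely, for each $d>2j$ and $1\le s\le2$ there is such a space in which every $(d-2j,s)$-set in $\Delta_j$ equals $\Sigma_j(X)$ for some nonexpansive $T$.*

**PROOF OF THEOREM 6.** There are no cells if $d<2j$, so suppose that $d\ge2j$. The center of a cell can be moved without changing its angle. Indeed, if $(u,L,\theta)$ is a cell, $|\zeta|\le\frac12$ and $v=u+L\zeta$, then

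$$T(v+\tfrac12Lz)=Tv+\tfrac12LR_\theta z\qquad(z\in D).$$

So $(v,L/2,\theta)$ is a cell for $v-Tv$.

Given $u_0$ and an injective $L_0$, let $W$ be an affine subspace through $u_0$, of dimension $d-2j$, complementary to the range of $L_0$. For $(u,L)$ near $(u_0,L_0)$ there is a unique $\zeta$ with $u+L\zeta\in W$, and it satisfies $|\zeta|\le\frac12$. Countably many such neighborhoods cover all pairs. Hence:

(W) *There are countably many affine subspaces of dimension $d-2j$ such that every point of $\Sigma_j(X)$ is the angle of a cell centered in one of them.*

Consider the cells of one class whose centers lie in one of these subspaces. By (8), their angle is a function of their center. This gives countability when $d=2j$. When $d>2j$, the function satisfies (11) up to a constant factor, and Theorems 3(a) and 4(a) apply.

For the converse, apply Theorem 5 to $\mathbb C^j\times\mathbb R^{d-2j}$. If $s>1$, use the norm $(|p|^s+|y|^s)^{1/s}$. This space embeds isometrically in $L^s$, so it is uniformly convex and $\rho(t)=O(t^s)$. If $s=1$, use the strictly convex norm $(|p|^2+|y|^2)^{1/2}+|y|$. q.e.d.

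**THEOREM 7.** *Let $X$ be a separable Hilbert space of dimension $d\le\infty$, let $E$ be an affine subspace of finite dimension $k$, and put*

$$m=\min(k,\ d-2j).$$

*If $m\le0$, then $\Sigma_j(E)$ is countable. If $m\ge1$, a subset of $\Delta_j$ equals $\Sigma_j(E)$ for some nonexpansive $T:X\to X$ if and only if it is an $(m,2)$-set.*

**PROOF OF THEOREM 7.** The case $m\le0$ is contained in Theorems 3(a) and 6. Let $m\ge1$. The set $\Sigma_j(E)$ is $\sigma$-compact by Theorem 3(a). If $m=d-2j$, necessity follows from Theorems 6 and 4(a), since $\rho(t)\le t^2/2$.

Suppose that $m=k$. Write $E=f_0+E_0$ with $E_0$ linear, and let $Q$ be the orthogonal projection onto $E_0$. Following Minty's parametrization of monotone sets [14], assign to a cell for $f\in E$ with center $u$ the point $y=Q(u+f)$. For two such cells in one class we have $f-f'\in E_0$, so (9) gives

$$a^2|\theta_l-\theta'_l|\le\langle f-f',Q(u-u')\rangle\le\tfrac14\|y-y'\|^2 .$$

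Within each class the angle is therefore a function of $y\in E_0$, and it satisfies (11) with $s=2$ up to a constant factor. Theorem 4(a) applies.

For sufficiency, choose an $m$-dimensional subspace of $E_0$ and a $2j$-dimensional subspace of $X$ orthogonal to it. Identify them with $\mathbb R^m$ and $\mathbb C^j$. Theorem 5 gives a mapping $T_0$ for which $\Sigma_j(E_0)$ is the prescribed set. Take $T=T_0-f_0$. q.e.d.

**THEOREM 8.** (a) *In the setting of Theorem 7, some nonexpansive $T$ has $\Sigma_j(E)=\Delta_j$ if and only if*

$$k\ge2j+1\quad\text{and}\quad d\ge4j+1.$$

*In all other cases $\Sigma_j(E)$ has Lebesgue measure zero. If $1\le m\le2j$, its largest possible Hausdorff dimension is $m/2$.*

(b) *The least dimension in which $\Sigma(X)$ can have positive measure is three among uniformly convex spaces, four among smooth uniformly convex spaces, and five among Euclidean spaces. In each case there is an example of that dimension with $\Sigma(X)=(0,\pi)$.*

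**PROOF OF THEOREM 8.** Part (a) follows from Theorem 7 and Theorem 4(c),(d). It includes the Euclidean case of (b).

In dimension at most two, $\Sigma(X)$ is countable by Theorem 6. By Theorem 4, the interval $(0,\pi)$ is a $(1,1)$-set, and it is a $(2,s)$-set for $1<s<2$. Theorem 6 therefore gives an example in dimension three and a smooth example in dimension four.

Finally, let $X$ be smooth and three-dimensional. It is then uniformly smooth. By (W), every frequency occurs at a point $v-Tv$ with $v$ on one of countably many lines. These points lie on countably many rectifiable curves, so $\Sigma(X)$ has measure zero by Theorem 3(b). q.e.d.

Regularity of $T$ brings the situation closer to the linear one.

**THEOREM 9.** (a) *If $X$ is finite-dimensional and smooth, and $T$ is semialgebraic, then $\Sigma(X)$ is finite.*

(b) *If $X$ is a finite-dimensional Euclidean space and $T$ is $C^\infty$, then $\Sigma(X)$ has Hausdorff dimension zero.*

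(c) *If $X$ is a Hilbert space and $T$ is real analytic on every line, then $\Sigma(f)$ is the same for all $f$ for which (1) is solvable.*

**PROOF OF THEOREM 9.** (a) By Theorem 1 and the Tarski–Seidenberg theorem, the set $\{(\cos\theta,f):\theta\in\Sigma(f)\}$ is semialgebraic. If its first projection is infinite, that projection contains an interval. By definable choice and $C^1$ decomposition [16], $f$ can then be selected as a $C^1$ function of $\cos\theta$ on a nondegenerate compact subinterval. This contradicts Theorem 3(b).

(b) For $v\in X$ and real-linear $B:\mathbb C\to X$ with adjoint $B^*$, put

$$J(v,B)=\frac1{2\pi}\int_0^{2\pi}e^{-i\alpha}B^*T(v+Be^{i\alpha})\,d\alpha .$$

Let $(u,L,\theta)$ be a cell with $j=1$. After halving $L$, we may assume that (5) holds for $|z|\le2$. At the points $u+Le^{i\alpha}$ we then have $DT\,L=LR_\theta$. By (6), the linear contraction $DT$ is isometric on the range of $L$. Hence $DT^*DT\,L=L$, that is, $L^*DT=R_\theta L^*$.

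For a symmetric real-linear map $S$ of $\mathbb C$, the mean of $e^{-i\alpha}Se^{i\alpha}$ is $\frac12\operatorname{tr}S$. Therefore

$$J(u,L)=\tfrac12e^{i\theta}\operatorname{tr}(L^*L),\qquad DJ(u,L)(v,B)=\tfrac12e^{i\theta}\operatorname{tr}(B^*L+L^*B).$$

Thus $\theta$ is a critical value of the $C^\infty$ function $\arg J$ on the open set $\{\operatorname{Im}J>0\}$. The critical values of a real $C^\infty$ function of finitely many variables have Hausdorff dimension zero [10, 3.4.3].

(c) Let $(u,L,\theta)$ be a cell with $j=1$. By analyticity, (5) holds for all $z\in\mathbb C$. For every $x\in X$ and every real $t$,

$$\|Tx-Tu-tLR_\theta z\|^2\le\|x-u-tLz\|^2 .$$

The terms in $t^2$ cancel by (6), so the terms in $t$ must agree. This means that $L^*(Tx-Tu)=R_\theta L^*(x-u)$. If $v$ solves (1) for any right-hand side, the corresponding iterates are bounded and satisfy

$$L^*(x_n-v)=e^{in\theta}L^*(x_0-v).$$

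Choosing $x_0$ with $L^*(x_0-v)\ne0$ shows that $\theta$ is a frequency at that right-hand side. q.e.d.

**REMARK.** In case (a), choose a real polynomial $q(t)=\sum q_lt^l$ with $q(1)=1$ which vanishes at $-1$ and at $e^{\pm i\theta}$ for every $\theta\in\Sigma(X)$. By (3), the single finite combination $\sum q_lx_{n+l}$ converges to a solution of (1), for every solvable $f$ and every $x_0$.
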